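# On the Excluded Minors for Exact Selection of Minimally Unsatisfiable Subformulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimally unsatisfiable subformula (MUS) can be selected by linear programming in classes of CNF formulae having the integral-point property, such as extended Horn and balanced formulae. We determine the formulae for which this property survives every deletion of clauses and every assignment of variables. They are exactly those with no minor in an explicit sequence $\mathcal F_1,\mathcal F_2,\dots$, where minors also allow two kinds of contraction of binary clauses. The proof gives a polynomial-time algorithm which, for any formula, returns a model, a MUS, or one of these minors. We also characterize, by two families of forbidden quadratic formulae, when the linear program gives the least cost of a MUS for all nonnegative costs and after all deletions and assignments. Both properties are coNP-complete to recognize.

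**Keywords:** Excluded minors, Integral-point property, MUS selection, Unit propagation

## 1. Introduction

A formula in *conjunctive normal form* (CNF) is a finite set of clauses, each clause being a set of literals on distinct variables. When a formula encodes a collection of rules, a contradiction among them is located by a *minimally unsatisfiable subformula* (MUS). Bruni (2005) selects a MUS by computing a vertex of a Farkas polyhedron associated with the linear relaxation of the formula. His exactness result rests on the *integral-point* (IP) property: if the relaxation is nonempty, it contains an integral point. The largest classes he identifies are the extended Horn formulae (Chandru and Hooker, 1991) and the balanced formulae (Conforti and Cornuéjols, 1995).

A collection of rules is seldom tested only once. Rules are withdrawn, and the partial inconsistencies in Bruni's application appear only when some data values are fixed. The IP property is therefore needed for every formula obtained by deleting clauses and assigning variables. We ask which formulae have it in this *hereditary* form, and what the minimal causes of failure are.

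The IP property is equivalent to the completeness of unit propagation (Blair et al., 1986). Requiring it only under assignments gives the *unit-refutation complete* formulae (del Val, 1994). These coincide with the SLUR formulae of Schlipf et al. (1995), as shown by Gwynne and Kullmann (2014), and their recognition is coNP-complete (Čepek et al., 2012). That class has no forbidden subformulae, since adding two opposite unit clauses puts any formula into it. Our question concerns its largest subclass closed under deletion of clauses.

Forbidden structures are known for particular classes, such as renamable Horn formulae (Chandru et al., 1990; Truemper, 1998). The stronger requirement that all vertices of the relaxation be integral, which Horn formulae can fail, is studied by Hooker (1996) and Guenin (1998). For quadratic formulae, the minimally unsatisfiable ones are classified by Abbasizanjani and Kullmann (2026), the selection of simple MUS is studied by Kullmann and Clewer (2026), and Karve and Hirani (2020) give excluded topological minors for the underlying unsigned graphs. We know of no earlier characterization of the hereditary IP property.

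We define minors of formulae (Sect. 2) and recall the relevant facts on the relaxation (Sect. 3). The main result (Sect. 4) lists all excluded minors for the hereditary IP property. Apart from one formula with four clauses, they are the deficiency-two formulae found by Kleine Büning (2000) in a different classification problem. It follows that an unsatisfiable formula without unit or empty clauses, if minimal under deletion and assignment, has at most twice as many clauses as variables. This bound is then used to decide when Bruni's cost function is hereditarily exact (Sect. 5). Algorithmic consequences follow (Sect. 6).

## 2. Reducts and Minors

A formula is *minimally unsatisfiable* (MU) if it is unsatisfiable and all its proper subsets are satisfiable. Two formulae are *isomorphic* if they differ by relabelling and complementing variables. The empty clause is denoted by $\square$.

For a partial assignment $\rho$, the formula $F|\rho$ is obtained by removing satisfied clauses and false literals. If $K$ is a set of literals on distinct variables, $\neg K$ is the set of their complements, and $F|K$ is the result of making all of $K$ true.

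*Definition 1.* A *reduct* of $F$ is a subset of some $F|\rho$, where $\rho$ may be empty. It is *proper* if it differs from $F$. A formula is *wide* if each of its clauses has at least two literals. An *obstruction* is a wide unsatisfiable formula. It is *critical* if none of its proper reducts is an obstruction.

A reduct of a reduct is a reduct, and a critical obstruction is MU.

The binary clause $\{\neg a,b\}$ is written $a\to b$, or equivalently $\neg b\to\neg a$. For literals on distinct variables, a *circuit* is a set of clauses
$$k_1\to k_2\to\dots\to k_r\to k_1\qquad(r\ge2),$$
and a *loop* is a set of clauses
$$x\to a_1\to\dots\to a_k\to\neg x\qquad(k\ge1).$$

*Definition 2.* A set $K$ of literals is *contractible* in $F$, with *defining clauses* $W_K\subseteq F$, in either of two cases:

- (a) $K=\{k_1,\dots,k_r\}$ and $W_K$ is a circuit on these literals;
- (b) $K=\{a,b\}$, $W_K=\{a\to b\}$, and no other clause of $F$ contains $\neg a$.

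The *contraction* $F/K$ is obtained by removing the clauses that meet both $K$ and $\neg K$, and then replacing the literals of $K$ by a new literal $z$ and those of $\neg K$ by $\neg z$. A *minor* of $F$ is a formula obtained by a sequence of reducts and contractions.

These operations are borrowed. Case (a) is substitution of equivalent literals, and corresponds to strong contraction in digraphs (Kim and Seymour, 2015). Case (b) is a singular Davis–Putnam reduction (see Kullmann and Zhao, 2013), and corresponds to butterfly contraction (Johnson et al., 2001).

LEMMA 1. *Let $K$ be contractible in $F$.*

1. *$F/K$ is satisfiable if and only if $F$ is. A model of $F/K$ gives a model of $F$ by assigning the value of $z$ to all of $K$.*
2. *If a reduct $G'$ of $F/K$ is an obstruction, then so is some reduct $G$ of $F$. If $G'$ is proper, $G$ can be chosen proper.*
3. *If $F$ is MU, it consists of $W_K$ and exactly one preimage of each clause of $F/K$.*

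*Proof.* We use the following observation.

(∗) If a reduct of $F$ contains $W_K$ and is satisfiable, it has a model which is constant on $K$.

In case (a) every model is constant on $K$. In case (b) the only other possibility has $a$ false and $b$ true, and making $a$ true then falsifies no clause.

Assignments constant on $K$ satisfy the removed clauses, so (∗) gives part 1. It also shows that, when $F$ is unsatisfiable, so is $W_K$ together with one preimage of each clause of $F/K$. This gives part 3.

For part 2, let $G'\subseteq(F/K)|\rho$, with $\rho$ defined on variables of $F/K$. For each clause of $G'$ choose a clause of $F$ from which it comes.

If $\rho$ assigns $z$, give that value to all of $K$. The chosen clauses then reduce to $G'$, which is thus a proper reduct of $F$.

Otherwise, let $G$ consist of $W_K$ and the chosen clauses restricted by $\rho$. It is wide, and it is unsatisfiable by (∗). If $\rho$ is nonempty, $G$ misses a variable of $F$. If $\rho$ is empty and $G'$ omits a clause of $F/K$, then $G$ omits its preimages. ∎

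*Definition 3.* For $n\ge2$, let $\mathcal F_n$ consist of the circuit $x_1\to\dots\to x_n\to x_1$ and the two clauses
$$\{x_1,\dots,x_n\},\qquad\{\neg x_1,\dots,\neg x_n\}.$$
Moreover, let
$$\mathcal F_1=\big\{\{\neg x,a\},\ \{\neg x,\neg a\},\ \{x,b\},\ \{x,\neg b\}\big\}.$$

Every $\mathcal F_n$ is an obstruction. Those with $n\ge2$ are the formulae of Kleine Büning (2000), who characterized them as the MU formulae with $n$ variables and $n+2$ clauses in which every literal occurs at least twice. We shall not need that theorem.

## 3. The Linear Relaxation

Let $\xi$ be a real vector indexed by the variables of $F$, and put $\xi(\neg v)=1-\xi(v)$. The relaxation $P(F)$ is defined by $\mathbf 0\le\xi\le\mathbf 1$ and
$$\sum_{\ell\in C}\xi(\ell)\ge1\qquad(C\in F).$$
Write this system as $A\xi\le b$. The polyhedron used by Bruni is
$$Q(F)=\{y\ge\mathbf 0:\ y^TA=\mathbf 0,\ y^Tb\le-1\}.$$

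THEOREM 1. (Gleeson and Ryan, 1990) *The supports of the vertices of $Q(F)$ are exactly the minimal infeasible subsystems of $A\xi\le b$.*

*Definition 4.* A formula $F$ has the *hereditary integral-point* (HIP) property if every reduct $G$ with $P(G)\neq\emptyset$ is satisfiable.

Thus the HIP formulae form the largest class which has the IP property and is closed under reducts.

Call a formula $\{C_1,\dots,C_{t+1}\}$, $t\ge0$, *triangular* if there are literals $a_1,\dots,a_t$ on distinct variables such that
$$a_i\in C_i\subseteq\{a_i,\neg a_1,\dots,\neg a_{i-1}\}\quad(i\le t),\qquad C_{t+1}\subseteq\{\neg a_1,\dots,\neg a_t\},$$
and every $\neg a_i$ occurs in some clause.

A *tree formula* is one in which each variable occurs exactly once with each sign and the clause–variable incidence graph is a tree. Rooting the tree at a clause shows that a tree formula is triangular. A tree formula other than $\{\square\}$ has at least two leaves, and these are unit clauses.

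The next lemma collects facts that are essentially known (Henschen and Wos, 1974; Blair et al., 1986; Jeroslow and Wang, 1989). We prove them in the form needed here.

LEMMA 2. *Triangular formulae are MU. Unit propagation on $F$ either finds a triangular subformula, or ends with a wide reduct and shows $P(F)\ne\emptyset$. The vertices of $Q(F)$ correspond one-to-one to the triangular subformulae $M\subseteq F$. The vertex of $M$ is a positive integer on each clause of $M$ and zero elsewhere. It is a $0,1$ vector if and only if $M$ is a tree formula.*

*Proof.* A triangular formula is clearly unsatisfiable. Given $C_i$, choose indices $i=i_0<\dots<i_s=t+1$ with $\neg a_{i_h}\in C_{i_{h+1}}$ for $h<s$. Make $a_{i_0},\dots,a_{i_{s-1}}$ false and the other $a_j$ true. This satisfies every clause except $C_i$, so the formula is MU.

If unit propagation reaches a conflict, the falsified clause and the clauses used to falsify it form a triangular subformula. Otherwise the remaining formula is wide, and giving the value $1/2$ to the unassigned variables yields a point of $P(F)$.

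Let $M$ be triangular and put $u_i=\xi(\neg a_i)$. Its inequalities read
$$-u_i+\sum_{\neg a_h\in C_i}u_h\ge0\quad(i\le t),\qquad\sum_{\neg a_h\in C_{t+1}}u_h\ge1 .$$
A vector $y$ supported on them satisfies $y^TA=\mathbf 0$ exactly when
$$y_i=\sum_{j:\ \neg a_i\in C_j}y_j\qquad(i\le t),\tag{1}$$
and then $y^Tb=-y_{t+1}$. Hence these inequalities are infeasible even without the bounds. Since $M$ is MU, they form a minimal infeasible subsystem.

Conversely, the clauses of any infeasible subsystem have an empty relaxation, so they contain a triangular formula. By Theorem 1, the supports of the vertices are therefore exactly the triangular subformulae.

At a vertex $y_{t+1}=1$, and (1) determines the other components as positive integers. They all equal 1 exactly when every $\neg a_i$ occurs once. In that case the incidence graph is connected, with $2t+1$ nodes and $2t$ edges, so it is a tree. ∎

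LEMMA 3. *The following are equivalent:*

- (a) *$F$ has the HIP property;*
- (b) *no reduct of $F$ is an obstruction;*
- (c) *for every reduct $G$ of $F$, the supports of the vertices of $Q(G)$ are exactly the MUS of $G$.*

*Proof.* Under (a), an MU reduct has an empty relaxation. It therefore contains a triangular formula, and equals it. Lemma 2 gives (c).

An obstruction $G$ has a MUS, while $Q(G)$ is empty because $\frac12\mathbf 1\in P(G)$. So (c) implies (b).

Finally, if a reduct $G$ is unsatisfiable and $P(G)\neq\emptyset$, unit propagation turns $G$ into an obstruction. So (b) implies (a). ∎

## 4. The Integral-Point Property: the General Case

Let $G$ be wide. A *step* replaces $G$ by one of the following formulae:

- (S1) $G|\rho$, where $\rho$ is a nonempty assignment to variables of $G$, provided that $G|\rho$ is wide;
- (S2) a contraction $G/K$, provided that it is wide;
- (S3) $G\setminus\{C\}$, provided that $C$ is implied by a subset of $G\setminus\{C\}$ having at most two non-binary clauses.

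The result is a wide minor of $G$ with a smaller total number of variables and clauses. From any model of it one obtains a model of $G$.

LEMMA 4. *A nonempty wide formula $G$ either is isomorphic to some $\mathcal F_n$ or admits a step. Such an isomorphism or step can be found in polynomial time.*

*Proof.* Suppose that no step applies. We first record three consequences.

(A) *An unsatisfiable subformula with at most two non-binary clauses is the whole of $G$.* Otherwise (S3) deletes a clause outside it.

(B) *For every literal $a$ on a variable of $G$, there is a clause $a\to b$ in $G$.* Otherwise $G|\{a\}$ is wide and (S1) applies.

(C) *If a literal $a$ occurs in exactly one clause, that clause has the form $\{a,b\}$, and $\{\neg a,b\}\in G$.* Indeed, the clause is binary by (B) applied to $\neg a$. Then $K=\{\neg a,b\}$ is contractible of type (b). Since $G/K$ is not wide, some clause of $G$ is contained in $K$ or in $\neg K$, and so equals $\{\neg a,b\}$ or $\{a,\neg b\}$. The latter would be a second occurrence of $a$.

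Start from any literal and follow clauses given by (B) until a variable repeats. The last part of this walk is a circuit or a loop.

*Case 1: a loop $x\to a_1\to\dots\to a_k\to\neg x$ is found.* As in the search for bicycles by Chvátal and Reed (1992), we walk a second time. Put $b_0=\neg x$ and follow clauses $b_0\to b_1\to\dots\to b_s$, stopping as soon as $b_s$ has the variable of some $a_i$ or of an earlier $b_j$. Three of the four possibilities give a circuit:

- if $b_s=b_j$, the walk contains one;
- if $b_s=a_i$, continue along $a_i\to\dots\to a_k\to b_0$;
- if $b_s=\neg a_i$, continue along $\neg a_i\to\dots\to\neg a_1\to b_0$.

In these situations we pass to Case 2.

There remains $b_s=\neg b_j$, with $j\le s-2$. The loop forces $b_0$, hence both $b_j$ and $\neg b_j$. By (A), the loop and the second walk make up all of $G$.

The literal $a_1$ occurs only in $\{\neg x,a_1\}$. By (C), $\{\neg x,\neg a_1\}\in G$, so $k=1$. In the same way, (C) applied to $b_{j+1}$ gives $\{\neg b_j,\neg b_{j+1}\}\in G$, so $s=j+2$. If $j>0$, then $x$ occurs only in $\{x,b_1\}$, and (C) requires the clause $\{\neg x,b_1\}$, which is absent. Hence $j=0$, and $G$ is isomorphic to $\mathcal F_1$.

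*Case 2: a circuit $W$ on $K=\{k_1,\dots,k_r\}$ is found.* Indices are taken modulo $r$. Since $G/K$ is not wide, some clause $D$ is contained in $K$ or in $\neg K$. Read backwards, $W$ is a circuit on $\neg K$, so we may assume $D\subseteq K$. Then $W\cup\{D\}$ implies every literal of $K$.

Since $G|K$ is not wide, there is a clause $E$ such that either $E\subseteq\neg K$, or $E=\{a\}\cup N$ with $\emptyset\ne N\subseteq\neg K$ and $a\notin K\cup\neg K$.

Suppose the second alternative holds. Then $W\cup\{D,E\}$ implies $a$, so (S3) would delete any other clause containing $a$. Thus $a$ occurs only in $E$. By (C), $E=\{a,\neg k_i\}$ for some $i$, and $\{\neg a,\neg k_i\}\in G$. These two clauses imply $k_i\to k_{i+1}$, which (S3) would delete. This is a contradiction.

Therefore $E\subseteq\neg K$, and (A) gives $G=W\cup\{D,E\}$.

Suppose that $\neg k_i\notin E$ for some $i$. Then $\neg k_i$ occurs only in $k_i\to k_{i+1}$. By (C), $\{k_i,k_{i+1}\}\in G$, and this clause must be $D$. Together, $D$ and $k_i\to k_{i+1}$ force $k_{i+1}$. Going round the circuit, all of $K\setminus\{k_i\}$ is then forced without using $k_{i-1}\to k_i$. This falsifies $E$, contrary to (A).

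Hence $E=\neg K$. Exchanging the roles of $K$ and $\neg K$ gives $D=K$. Thus $G$ is isomorphic to $\mathcal F_r$.

As for the running time, the argument uses (S1) only for single literals and for the circuit found by the walks. It uses (S2) only for that circuit and for sets of type (b). To test (S3), enumerate $C$ and the at most two non-binary clauses. For each choice of one literal from each of the latter, solve the 2-SAT problem formed by these literals, the other binary clauses of $G$ and the negation of $C$. ∎

THEOREM 2. *A CNF formula has the HIP property if and only if it has no minor isomorphic to $\mathcal F_n$ for any $n\ge1$. No member of this list can be omitted: every proper minor of $\mathcal F_n$ has the HIP property.*

*Proof.* By Lemma 1(2) and Lemma 3, the HIP property passes to minors. No $\mathcal F_n$ has it, so the condition is necessary.

Conversely, a formula without the property has a reduct which is an obstruction. Apply steps to this obstruction as long as Lemma 4 supplies one. Each formula obtained is again an obstruction, and in particular is nonempty. The process therefore ends with a copy of some $\mathcal F_n$.

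For the last assertion, it suffices to consider one operation. Let $n\ge2$. Assigning a variable satisfies one of the two clauses outside the circuit. Without either of them the formula is Horn or dual Horn, so its wide reducts are satisfied by a constant assignment. After deleting $x_i\to x_{i+1}$, the formula is satisfied by making only $x_i$ true. Hence $\mathcal F_n$ is critical, and its proper reducts have the HIP property. Every literal occurs twice, so only contractions of type (a) apply, and they give $\{\{z\},\{\neg z\}\}$.

The formula $\mathcal F_1$ is MU, and its wide reducts are its subsets, so it too is critical. It contains no circuit, and its contractions are isomorphic to $\{\{z\},\{\neg z,b\},\{\neg z,\neg b\}\}$. Neither this formula nor $\{\{z\},\{\neg z\}\}$ has an obstruction as a reduct. ∎

Taking minors never lengthens a clause. For formulae with at most $k$ literals per clause, $k\ge2$, the list therefore reduces to $\mathcal F_1,\dots,\mathcal F_k$.

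The proof also restricts the obstructions that are minimal under deletion and assignment alone.

COROLLARY 1. *Let $G$ be a critical obstruction with $n$ variables. Then $G$ can be turned into some $\mathcal F_r$ by contractions alone, and $G$ has at most $2n$ clauses. After complementing suitable variables, exactly one clause of $G$ is all positive and exactly one is all negative.*

*Proof.* Steps (S1) and (S3) would produce a proper reduct of $G$ which is an obstruction, so only (S2) can apply. By Lemma 1(2), its result is again critical. This proves the first assertion.

The other two hold for every $\mathcal F_r$, and we lift them from $G/K$ to $G$. By Lemma 1(3), $G$ has exactly $|W_K|\le2(|K|-1)$ more clauses than $G/K$. It has at least $|K|-1$ more variables, so the bound is preserved.

Complement variables so that all literals of $K$ get the sign that $z$ has. Each clause of $W_K$ then contains both signs, and each other clause contains the same signs as its image. ∎

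*Example.* Take a strongly connected digraph on $n\ge2$ variables in which no arc can be removed without losing strong connectivity. Write its arcs as implications, and add the full positive and the full negative clause. Such formulae are MU (Abbasizanjani and Kullmann, 2018). They are critical, because any assignment leaves a Horn or dual Horn formula.

Thus the critical obstructions are at least as varied as these digraphs, and contraction is what reduces them to one sequence. A path with both arcs on every edge gives exactly $2n$ clauses, so the bound in Corollary 1 is attained.

## 5. Special Classes: Selection with Costs

Bruni also assigns costs $c_C\ge0$ to the clauses, and minimizes a linear function over $Q(F)$ in order to favour a cheap MUS. By Lemma 2, the multipliers of the bounds vanish at every vertex, so we give them no cost.

*Definition 5.* A formula $F$ is *cost-exact* if, for every reduct $G$ and all nonnegative costs on its clauses,
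$$\min\Big\{\sum_{C\in G}c_Cy_C:\ y\in Q(G)\Big\}=\min\Big\{\sum_{C\in M}c_C:\ M\text{ a MUS of }G\Big\},\tag{2}$$
where the minimum of an empty set is $+\infty$.

Let $\mathcal L_k$, $k\ge1$, consist of the unit clause $\{x\}$ and a loop $x\to a_1\to\dots\to a_k\to\neg x$. Let $\mathcal B_n$, $n\ge2$, consist of the $2n$ binary clauses expressing
$$x_1\leftrightarrow x_2\leftrightarrow\dots\leftrightarrow x_n\leftrightarrow\neg x_1 .$$
All these formulae are MU, and none is a tree formula.

*Example.* The MUS in the first example of Bruni (2005) is isomorphic to $\mathcal L_1$, and its unit clause has multiplier 2. Consider the Horn formula $\mathcal L_1\cup\{\{w\},\{\neg w\}\}$. Give cost 2 to $\{x\}$, cost 3 to $\{w\}$, and cost 0 to the other clauses. The two vertices have values 4 and 3, so the linear program selects $\{\{w\},\{\neg w\}\}$. The cheapest MUS is $\mathcal L_1$, of cost 2.

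We need the following result, due to Kleine Büning and Zhao.

THEOREM 3. (see Abbasizanjani and Kullmann, 2018, 2026) *Let $G$ be an MU formula with $n\ge2$ variables and at most two literals per clause. If every literal occurs at least twice, then $G$ is isomorphic to $\mathcal B_n$.*

THEOREM 4. *The following are equivalent:*

- (a) *$F$ is cost-exact;*
- (b) *every MU reduct of $F$ is a tree formula;*
- (c) *no reduct of $F$ is isomorphic to $\mathcal L_k$, $k\ge1$, or to $\mathcal B_n$, $n\ge2$.*

*When they hold, $F$ has the HIP property, and for every reduct $G$ the vertices of $Q(G)$ are the incidence vectors of the MUS of $G$.*

*Proof.* Under (b), Lemma 2 gives the stated description of the vertices. Hence (2) holds, and Lemma 3 gives the HIP property.

Conversely, let $M$ be an MU reduct which is not a tree formula. Then $Q(M)$ is either empty or has a single vertex, with some component at least 2. So (2) fails for unit costs. Thus (a) and (b) are equivalent, and (b) clearly implies (c).

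Suppose now that (b) fails. Among the MU reducts which are not tree formulae, choose $G$ with the smallest total number of variables and clauses. Every proper MU reduct of $G$ is a tree formula. Also $\square\notin G$, since $\{\square\}$ is a tree formula.

*Case 1: $G$ has a unit clause $\{x\}$.* As $G$ is MU, no other clause contains $x$. For the same reason, the other clauses correspond one-to-one to those of $H=G|\{x\}$, and $H$ is MU. So $H$ is a tree formula.

Mark the clauses of $H$ that come from clauses containing $\neg x$. At least one is marked, since $G$ is MU. If only one were marked, $G$ would be a tree formula. We can therefore take a shortest path
$$C_0,v_1,C_1,\dots,v_k,C_k\qquad(k\ge1)$$
between two marked clauses in the incidence tree of $H$. Its inner clauses are unmarked.

Each $v_i$ occurs only in $C_{i-1}$ and $C_i$, with opposite signs. Every other variable of $C_0,\dots,C_k$ occurs in just one of these clauses, so all the corresponding literals can be made false. The preimages of $C_0,\dots,C_k$ then reduce to a loop from $x$ to $\neg x$. Together with $\{x\}$, this is a reduct isomorphic to $\mathcal L_k$.

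*Case 2: $G$ is wide.* Let $n$ be its number of variables. Every obstruction contains a wide MU formula, and no tree formula is wide. Hence $G$ is critical.

For any literal $\ell$, the formula $G|\{\neg\ell\}$ is unsatisfiable and does not contain $\square$. A MUS of it is a tree formula, so it has at least two unit clauses. Therefore $\ell$ occurs in at least two binary clauses of $G$.

Counting over the $2n$ literals, $G$ has at least $2n$ binary clauses. By Corollary 1 it has no other clauses. Theorem 3 now shows that $G$ is isomorphic to $\mathcal B_n$. ∎

Recall that a formula is *balanced* if, in its $0,\pm1$ clause–variable matrix, the entries of each square submatrix with two nonzeros in every row and column add up to a multiple of four.

COROLLARY 2. *If no reduct of $F$ contains a loop, then $F$ is cost-exact. This holds in particular for balanced formulae.*

*Proof.* Every $\mathcal L_k$ and every $\mathcal B_n$ contains a loop. A loop in a reduct gives a square submatrix with two nonzeros in every row and column. The column of $x$ sums to $\pm2$ and all the others to 0, so the formula is not balanced. ∎

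For cost-exact formulae, a least-cost MUS is thus found in polynomial time as an optimal vertex. To our recollection, the tree structure of the MUS of balanced formulae goes back to Truemper (1998), and we claim no novelty for that special case. Theorem 4 gives the exact extent of the phenomenon.

Table I places some known classes. Those in the first two rows have the IP property and are closed under reducts. An entry "no" means that some member of the class fails.

*Table I. Hereditary properties of known classes.*

| Class | HIP | Cost-exact | Failing member |
|---|---|---|---|
| Balanced | yes | yes | none |
| Horn, renamable Horn, extended Horn | yes | no | $\mathcal L_1$ |
| Quadratic, q-Horn | no | no | $\mathcal F_2$ |
| SLUR | no | no | $\mathcal F_2\cup\{\{w\},\{\neg w\}\}$ |
| Matched | no | no | $\mathcal F_2$ with a new variable added to each clause |

## 6. Algorithm and Computational Complexity

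It is not necessary to know in advance that a formula has the HIP property.

THEOREM 5. *There is a polynomial-time algorithm which, given any CNF formula $F$, returns a model of $F$, a MUS of $F$, or a sequence of operations producing a minor isomorphic to some $\mathcal F_n$.*

*Proof.* Run unit propagation. If it reaches a conflict, Lemma 2 gives a MUS. Otherwise, apply Lemma 4 repeatedly to the remaining wide formula. After linearly many steps we reach a copy of some $\mathcal F_n$ or the empty formula. In the latter case, undoing the steps and the propagation gives a model. ∎

The third outcome does not decide satisfiability. It certifies that the HIP property fails, and shows where. The first two outcomes may also occur for formulae without the property. In view of the next result, this cannot be avoided unless P = NP.

THEOREM 6. *Deciding the HIP property and deciding cost-exactness are both coNP-complete, even for formulae with at most four literals per clause.*

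*Proof.* Theorems 2 and 4 provide polynomial certificates of failure, so both problems are in coNP.

Let $\varphi$ be a CNF formula with clauses $c_1,\dots,c_s$, $s\ge1$. For each variable $u$ introduce a twin $u'$, and for each literal $\lambda$ let $\lambda'$ be the twin literal of the same sign. Take new variables $q_0,\dots,q_s$. Let $F$ consist of $\{q_0,q_s\}$, $\{\neg q_0,\neg q_s\}$ and
$$\{\neg\lambda,\neg\lambda',\neg q_{j-1},q_j\},\quad\{\neg\lambda,\neg\lambda',q_{j-1},\neg q_j\}\qquad(1\le j\le s,\ \lambda\in c_j).$$

If $\varphi$ has a model, apply it to the variables of $\varphi$ and to their twins. What remains of $F$ is isomorphic to $\mathcal B_{s+1}$, an obstruction. So $F$ has neither property.

Suppose that $\varphi$ is unsatisfiable, and let $M\subseteq F|\rho$ be MU. We claim that $M$ contains no variable $u$ or $u'$. If both are unassigned, giving them opposite values satisfies every clause containing them. If just one is unassigned, it occurs in $F|\rho$ with at most one sign. Either way, the clauses containing these variables cannot belong to an MU formula.

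Since $\varphi$ is unsatisfiable, there is an index $j$ such that $\rho$ makes no literal of $c_j$ true. By the claim, no clause of $M$ comes from a clause of index $j$. Hence $M$ is a reduct of the copy of $\mathcal B_{s+1}$ on $q_0,\dots,q_s$ with the equivalence $q_{j-1}\leftrightarrow q_j$ removed.

This formula is a path of equivalences, so none of its reducts contains a loop. By Corollary 2 and Theorem 4, $M$ is a tree formula. Therefore $F$ is cost-exact, and it has the HIP property. ∎

## 7. Conclusions

The largest class of CNF formulae which has the integral-point property and is closed under deletion and assignment is defined by the excluded minors $\mathcal F_1,\mathcal F_2,\dots$. It is precisely the class in which the vertices of the Farkas polyhedron give all the MUS of every reduct. Its subclass in which costs are also handled exactly is defined by the forbidden reducts $\mathcal L_k$ and $\mathcal B_n$.

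Both classes are coNP-complete to recognize. Nevertheless, for any formula one can in polynomial time either solve the MUS selection problem or exhibit an excluded minor. We have bounded the critical obstructions and shown that they contract to the $\mathcal F_n$, but we have not listed them. Whether they can be recognized in polynomial time is left open.
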